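\documentclass[letterpaper, 10pt, conference]{ieeeconf}
\usepackage{amsmath,amssymb}

\newcommand{\refeqn}[1]{(\ref{eqn:#1})}
\newcommand{\SO}{\ensuremath{\mathrm{SO(3)}}}
\renewcommand{\Re}{\ensuremath{\mathbb{R}}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\D}{\mathcal{D}}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\title{\LARGE \bf Time Optimal Small Rest-to-Rest Reorientations about a
Principal Axis Have Exactly Six Switches under Per-Axis Torque Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\allowdisplaybreaks
\maketitle

\begin{abstract}
Minimum time rest-to-rest reorientation is studied for a rigid body whose
control moment is bounded separately on each principal axis. For every
physically realizable inertia matrix and all positive bounds, it is proved that
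every globally time optimal control for a sufficiently small rotation about a
principal axis is bang-bang with exactly six switches. As the angle tends to
zero, the switches approach fractions of the maneuver time that depend on
neither the body nor the bounds, and the time saved over the eigen-axis
rotation is found in closed form to leading order. Six switches are also
optimal for explicit arcs of rotation axes in principal planes, and for all
nearby axes. The proof rests on the exact solution of a nonconvex bilinear
problem for the nutation of the body. The range of angles is not quantified.
\end{abstract}

\section{Introduction}
An agile spacecraft turns from one target to the next many times, often through
a small angle, and each of its actuators has its own limit. The basic model for
this task is a rigid body that must be taken from rest to rest in the least
time, with a bound on each component of the control moment.

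This model has a long history~\cite{ScrTho}. Bilimoria and Wie~\cite{BilWie}
found that an inertially symmetric body can be reoriented about a control axis
faster than by the eigen-axis rotation, because a nutation lets the other two
actuators contribute. Their computed extremals have five switches above about
$73^\circ$ and seven switches below. Bai and Junkins~\cite{BaiJun} later
computed six-switch maneuvers that are slightly faster than the seven-switch
ones. Singular controls are analyzed in~\cite{SeyKum,PagRao}, approximate
switching times are derived in~\cite{ByeVad}, and asymmetric bodies are treated
numerically in~\cite{FleSek}. Lee, Leok, and McClamroch~\cite{LeeLeo} derive
necessary conditions on $\SO$ for an arbitrary inertia matrix under a bound on
the two-norm of the moment, and they close by pointing to componentwise bounds.

These studies rely on necessary conditions and on computation. The problem is
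not convex, and the passage from seven switches to six shows that an extremal
can be mistaken for the optimum. We are not aware of a proof that any of these
nutating maneuvers is globally optimal, even for the symmetric body.

The purpose of this paper is to give such a proof for small angles, with no
simplification of the inertia matrix and no prior assumption on the form of the
control. For a small rotation about a principal axis, the moment about that
axis switches once, at the middle of the maneuver. The moment about the
transverse axis of smaller inertia switches twice, near the fractions
$\frac14$ and $\frac34$ of the maneuver time. The remaining moment switches
three times, at $\frac12$ and near $\frac12\pm\frac{\sqrt2}{4}$. In particular,
the switch count found numerically in~\cite{BaiJun} is the correct one for
small angles, and it holds for every rigid body.

The main difficulty is that the linearized problem leaves the two transverse
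controls undetermined. They are selected at the next order by maximizing a
bilinear functional over a product of two infinite-dimensional convex sets. We
reduce this problem to a curve of three-switch controls by a pointwise
comparison. The idea of bounding a function by a perfect spline that shares its
zeros comes from approximation theory~\cite{MicRiv,Pin}.

The results therefore have three features: (i) optimality is global, among all
measurable controls, (ii) the inertia matrix and the three bounds are
arbitrary, and (iii) the limiting switching times and the leading gain are
explicit. They are restricted to sufficiently small angles, and to rotation
axes near those described by \refeqn{ass} below.

The problem is formulated and rescaled in Section II, and the bilinear problem
is solved in Section III. Section IV returns to the full dynamics and ends with
the main result, Theorem~\ref{thm:main}. Its constants are evaluated in
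Section V.

\section{Time Optimal Attitude Control with Per-Axis Bounds}

\subsection{Equations of Motion}
Let $R\in\SO$ be the attitude, and let $\Omega,u\in\Re^3$ be the angular
velocity and the control moment in a principal body frame. Then
\begin{align}
J\dot\Omega+\Omega\times J\Omega=u,\qquad \dot R=R\hat\Omega,\label{eqn:eom}
\end{align}
where $\hat xy=x\times y$ and $J=\diag[J_1,J_2,J_3]$. As for any physical body,
each $J_i>0$ is at most the sum of the other two.

\subsection{Time Optimal Attitude Control Problem}
For a unit vector $n$, an angle $\theta>0$, and bounds $\bar u_i>0$, the
problem is
\begin{gather*}
\text{minimize } t_f \text{ over measurable } u,\\
\text{with } (R,\Omega)(0)=(I,0),\;\;(R,\Omega)(t_f)=(R_f,0),\\
\text{subject to \refeqn{eom} and } |u_i(t)|\le\bar u_i,\quad i=1,2,3,
\end{gather*}
where $R_f=\exp\theta\hat n$. Let $\alpha_i=\bar u_i/J_i$. We consider axes $n$
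equal or close to a unit vector $v$ such that
\begin{equation}
\begin{gathered}
v=(0,v_2,v_3),\quad v_2\ge0,\quad v_3>0,\\
J_1\le J_2,\qquad b:=\frac{v_2/\alpha_2}{v_3/\alpha_3}<1.
\end{gathered}\label{eqn:ass}
\end{equation}
After the body axes are relabeled and reoriented, every principal axis
satisfies \refeqn{ass} with $b=0$. Every axis perpendicular to a principal axis
of least inertia also satisfies it, except for the two lines on which $b=1$.
Define
\begin{align*}
\kappa=\frac{J_2-J_1}{J_3}\in[0,1],\qquad s=\sqrt{\frac{1+b}{2}},
\qquad s_0=\frac1{\sqrt2}.
\end{align*}
In a rotation about the fixed axis $v$, the gyroscopic moment acts only on the
first axis and is $O(\theta)$. So, for small $\theta$, the fastest eigen-axis
rotation takes the time
\begin{align}
t_e=2\sqrt{\theta v_3/\alpha_3}.\label{eqn:te}
\end{align}

\subsection{Scaled Equations of Motion}
For small $t_f$, every admissible trajectory stays near the identity. We may
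thus represent a rotation by the angle $\vartheta$ about a unit vector $e$ by
$\rho=2\tan(\vartheta/2)\,e$, which obeys
$\dot\rho=\Omega+\frac12\rho\times\Omega+\frac14(\rho\cdot\Omega)\rho$. Put
\begin{gather*}
\epsilon=t_f^2/4,\qquad t=t_f(1+\tau)/2,\\
\rho_i=\epsilon\alpha_ix_i,\qquad \Omega_i=\sqrt\epsilon\,\alpha_i\omega_i,
\qquad u_i=\bar u_iw_i.
\end{gather*}
A prime denotes $d/d\tau$, and integrals without limits are over
$\tau\in[-1,1]$. For cyclic $(i,j,k)$, let
$\gamma_i=\alpha_j\alpha_k/\alpha_i$ and $\kappa_i=(J_k-J_j)/J_i$, so that
$\kappa_3=\kappa$. Then $|w_i|\le1$, and
\begin{equation}
\begin{aligned}
x_i'&=\omega_i+\frac{\epsilon\gamma_i}{2}(x_j\omega_k-x_k\omega_j)
+\frac{\epsilon^2}{4}x_i\sum_l\alpha_l^2x_l\omega_l,\\
\omega_i'&=w_i-\epsilon\gamma_i\kappa_i\,\omega_j\omega_k.
\end{aligned}\label{eqn:scaled}
\end{equation}
Solutions that start from zero are bounded uniformly in $w$ and in small
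$\epsilon$. If $\omega_3(1)=0$, then $\int\omega_3=-\int\tau\omega_3'$. Writing
$w_3^*=-\sgn\tau$, we obtain
\begin{gather}
x_3(1)=1-\int|\tau|\,|w_3-w_3^*|+\epsilon\gamma_3\tilde Q+O(\epsilon^2),
\label{eqn:exp}\\
\tilde Q=\int\Big\{\frac12(x_1\omega_2-x_2\omega_1)
+\kappa\tau\omega_1\omega_2\Big\}.\nonumber
\end{gather}
The first term of $\tilde Q$ is the area swept by the nutation. The second is
the contribution of the gyroscopic moment.

\section{Optimal Nutation}
In this section, we find the global maximum of the limit of $\tilde Q$,
together with all of its maximizers.

\subsection{Optimal Nutation Problem}
Let $\A_b$ be the set of functions $y\in W^{2,\infty}(-1,1)$ with
\begin{align*}
|y''|\le1,\qquad y'(\pm1)=0,\qquad y(\pm1)=\pm b/2.
\end{align*}
For $\kappa\in[0,1]$ and $b\in[0,1)$, the problem is to maximize
\begin{align*}
Q_\kappa(x,y)=\int(x+\kappa\tau x')\,y',\qquad x\in\A_0,\; y\in\A_b.
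\end{align*}
Note that $Q_\kappa=(1-\kappa)Q_0+\kappa Q_1$, and that $Q_0$ is skew-symmetric
on $\A_0\times\A_0$. Let $\Phi_x=(1-\kappa)\int_0^\tau x+\kappa\tau x$. For
every affine function $\ell$ with slope $c$, integration by parts gives
\begin{align}
Q_\kappa(x,y)=\int(\ell-\Phi_x)\,y''+cb.\label{eqn:dual}
\end{align}

\paragraph*{Candidate solution}
Define an even function $x_*\in\A_0$ and an odd function $y_b\in\A_b$ by
\begin{equation}
\begin{aligned}
x_*''&=w_1^*:=\sgn(|\tau|-\tfrac12),\\
y_b''&=w_2^*:=\sgn\big(\tau(|\tau|-s)\big).
\end{aligned}\label{eqn:wstar}
\end{equation}
Thus $x_*=\frac14-\frac12\tau^2$ on $[0,\frac12]$ and $x_*=\frac12(1-\tau)^2$
on $[\frac12,1]$, while $y_b=(2s-1)\tau-\frac12\tau^2$ on $[0,s]$ and
$y_b=\frac12b+\frac12(1-\tau)^2$ on $[s,1]$. Write $\Phi_*=\Phi_{x_*}$. By
\refeqn{dual} with $\ell=0$, the value of the candidate is
\begin{align*}
G_\kappa(b):=Q_\kappa(x_*,y_b)=4\int_0^s\Phi_*-2\int_0^1\Phi_*.
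\end{align*}
With $r=1-s$, this is the positive number
\begin{equation}
\begin{aligned}
G_\kappa(b)={}&(1-\kappa)\Big(\frac{17}{96}-\frac r2+\frac{r^4}{6}\Big)\\
&+\kappa\Big(\frac7{96}-\frac{2r^3}{3}+\frac{r^4}{2}\Big).
\end{aligned}\label{eqn:G}
\end{equation}
In particular, $G_0(0)=(37-24\sqrt2)/96=0.03186\ldots$ and
$G_1(0)=(51-32\sqrt2)/96=0.05984\ldots$. Since $b=2s^2-1$,
\begin{align}
\frac{dG_\kappa}{db}=\frac{\Phi_*(s)}{s}=:c_*(b)>0.\label{eqn:dG}
\end{align}

\paragraph*{Switching functions}
Let
\begin{align}
\phi_1^*=\int_{1/2}^{\tau}(y_b-\kappa\sigma y_b')\,d\sigma,\qquad
\phi_2^*=c_*(b)\,\tau-\Phi_*.\label{eqn:phistar}
\end{align}
Both $y_b$ and $y_b-\tau y_b'$ are positive on $(0,1)$, so the even function
$\phi_1^*$ has a positive derivative there. Since $x_*'<0$ on $(0,1)$, the even
function $\Phi_*/\tau$ has a negative derivative there. Hence the zeros of
$\phi_1^*$ in $[-1,1]$ are $\pm\frac12$, those of $\phi_2^*$ are $0,\pm s$, all
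of them are simple, and $w_i^*=\sgn\phi_i^*$. Moreover,
\begin{equation}
\begin{aligned}
Q_\kappa(x,y_b)&=\int\phi_1^*x'',\\
Q_\kappa(x_*,y)&=\int\phi_2^*y''+c_*(b)\,b.
\end{aligned}\label{eqn:best}
\end{equation}
So each of $x_*$ and $y_b$ is the unique maximizer when the other is fixed.

\paragraph*{Upper bounds}
It suffices to bound $Q_0$ and $Q_1$. By \refeqn{dual}, we have
$Q_\kappa(x,y)\le\D_\kappa(x,b)$ for $\kappa=0,1$, where
\begin{align*}
\D_0(x,b)&=\min_{c,c_0}\Big\{\int\Big|c\tau+c_0-\int_0^\tau x\Big|+cb\Big\},\\
\D_1(x,b)&=\min_c\Big\{\int|\tau|\,|c-x|+cb\Big\}.
\end{align*}
The minima are attained for $|b|<1$, because
$\int|c\tau+c_0|\ge\max\{|c|,2|c_0|\}$. We show that
$\D_\kappa(x,b)\le G_\kappa(b)$, first for $b=0$ and then in general.

\subsection{Three-Switch Functions}
For $p\in[\frac12,1]$, let $\bar p=1/(2p)$. Let $z_p''$ take the values
$1,-1,1,-1$ in this order, with switches at $-\bar p$, $p-\bar p$, and $p$.
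Then $\int z_p''=\int\tau z_p''=0$, so this defines $z_p\in\A_0$. We have
\begin{gather*}
z_1=-z_{1/2}=x_*,\qquad z_{s_0}=-y_0,\\
z_{\bar p}(\tau)=-z_p(-\tau).
\end{gather*}
Since $z_1=-z_{1/2}$, every continuous linear functional on $C[-1,1]$ vanishes
at some $z_p$.

\paragraph*{Level sets}
Let $\T$ be the circle obtained from $[-1,1]$ by identifying the end points.
The following property is the basis of the comparison.
\begin{itemize}
\item[(P)] If $x\in\A_0$ and $|\lambda|<1$, then $g=z_p+\lambda x$ is strictly
increasing on one arc of $\T$ and strictly decreasing on the complementary arc.
In particular, $g$ takes no value more than twice on $\T$.
\end{itemize}
Indeed, $g''$ has the strict sign of $z_p''$ almost everywhere, and
$g'(\pm1)=0$. If $\frac12<p<1$, then $g'$ is positive on the first and fourth
subintervals, decreasing on the second, and increasing on the third. As
$\int g'=0$, its signs are $+,-,+$. If $p=1$, the same argument gives the signs
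$+,-$, and $p=\frac12$ is the opposite case. This proves (P). The case $p=1$
also shows that $x_*+\lambda x\ge0$, so
\begin{align}
|x|\le x_*\qquad\text{for all }x\in\A_0.\label{eqn:env}
\end{align}

\paragraph*{Bound for $\kappa=0$}
We claim that
\begin{align}
|Q_0(z_p,z_q)|\le G_0(0),\label{eqn:fin0}
\end{align}
with equality only if one of $z_p,z_q$ is $\pm x_*$ and the other is $-y_0$.

By skew-symmetry, assume $p>q$. Put $m=p-\bar p$, $\tilde m=q-\bar q$, and
$S=\bar p+q\ge1$. The switches interlace:
\begin{align*}
-\bar q\le-\bar p\le\tilde m\le m\le q\le p.
\end{align*}
Let $(\tau_i)=(-1,-\bar p,m,p,1)$, $(\tilde\tau_i)=(-1,-\bar q,\tilde m,q,1)$,
and $(a_i)=(1,-2,2,-2,1)$. Then $z_p=\frac12\sum_ia_i(\tau-\tau_i)_+^2$, and
two integrations by parts give
\begin{align*}
24\,Q_0(z_p,z_q)=\sum_{i,l}a_ia_l(\tilde\tau_l-\tau_i)_+^4.
\end{align*}
The terms that contain an end point are summed by the identity
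$(1+\bar p)^4-(1-m)^4+(1-p)^4=\frac{15}2-6m+2m^2$ and its mirror image. Three
other terms remain, and we find
\begin{align*}
-24\,Q_0(z_p,z_q)={}&14-12(m-\tilde m)+4(m^2+\tilde m^2)\\
&-4\{S^4-(S-p)^4-(S-\bar q)^4\}.
\end{align*}
Let $k=p/q$ and $j=k-1\in(0,1]$. From $p+\bar q=kS$ and $p\bar q=k/2$, we get
\begin{gather*}
m-\tilde m=jS,\\
m^2+\tilde m^2=(1+k^2)(S^2-1/k)-2,\\
S^4-(S-p)^4-(S-\bar q)^4=2(1+j^3)S^2-j^4S^4-k^2/2.
\end{gather*}
Therefore $-24\,Q_0(z_p,z_q)=P(j,S)$, where
\begin{align*}
P(j,S)={}&2j^2+\frac{4j}{1+j}-12jS\\
&+4j(2+j-2j^2)S^2+4j^4S^4.
\end{align*}
For $S\ge1$,
\begin{align*}
\partial P/\partial S\ge4j\{1+2j(1-2j+2j^2)\}>0.
\end{align*}
For fixed $k$, the quantity $S=q+1/(2kq)$ is strictly convex in
$q\in[\frac12,\frac1k]$. So $P$ is largest only when $q=\frac12$ or $p=1$, that
is, when one of the two functions is $\pm x_*$. In that case \refeqn{best}
gives $P\le24G_0(0)$, with equality only if the other function is $-y_0$. In
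the opposite direction,
\begin{align*}
P(j,S)\ge P(j,1)=4j^2(1-j)^2-\frac{2j^2(1-j)}{1+j}\ge-\frac8{27},
\end{align*}
and $\frac8{27}<24G_0(0)$. This proves the claim.

\paragraph*{Bound for $\kappa=1$}
We claim that
\begin{align}
\D_1(z_p,0)\le G_1(0),\label{eqn:fin1}
\end{align}
with equality only if $z_p=\pm x_*$.

By reflection, assume $p\ge s_0$, so that $m=p-\bar p\ge0$. Let $d=1-p$. We
have $z_p=\frac12(1+\tau)^2$ on $[-1,-\bar p]$, and
$z_p=(p-\tau)_+^2-\frac12(1-\tau)^2$ on $[m,1]$. Also,
\begin{align*}
M(p):=\int|\tau|z_p=\frac16\int|\tau|^3z_p''
=\frac{4p^2+4\bar p^2-4\bar p^4-3}{24}.
\end{align*}

First let $p\le0.9$, and choose $c=0$. Put $\mu=1+\sqrt2$. The function $z_p$
vanishes at $p-\mu d$, which is at least $m$ because $2\mu p(1-p)\le1$. By (P),
$z_p$ is negative exactly on $(p-\mu d,1)$. Integration gives
\begin{align*}
-2\int_{p-\mu d}^1\tau z_p
&=\frac{2\mu^2}{3}d^3-\Big(\frac{\mu^4}{2}-\frac{2\mu^3}{3}\Big)d^4\\
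&\le3.89\,d^3-7.6\,d^4\le d^2/2.
\end{align*}
Since $4\bar p^2-4\bar p^4\le1$ and $0.1\le d\le0.3$, it follows that
\begin{align*}
\int|\tau|\,|z_p|\le\frac1{12}-\frac d3+\frac{2d^2}{3}\le\frac{17}{300}<G_1(0).
\end{align*}

Next let $p\ge0.9$, and choose $c=x_*(s_0)$. Put $f(p)=\int|\tau|\,|z_p-c|$. By
\refeqn{best}, $f(1)=G_1(0)$. The equation $z_p=c$ holds at $-s_0$ and at
$p-L$, where
\begin{align*}
L=d+\sqrt{2d^2+(1-s_0)^2}<3/7<\bar p.
\end{align*}
By (P), $z_p>c$ exactly between these points. The derivative
$\partial z_p/\partial p$ vanishes to the left of $-\bar p>-s_0$, and it equals
$2(p-\tau)_+$ to the right of $p-L$. Hence
\begin{align*}
\frac{df}{dp}=\frac{dM}{dp}-4\int_{p-L}^p\tau(p-\tau)
=\frac{p^2-\bar p^2+2\bar p^4}{3p}-2pL^2+\frac43L^3.
\end{align*}
Using $2\bar p^4-\bar p^2\ge-\frac18$ and $L<\frac37$, we obtain
\begin{align*}
\frac1p\frac{df}{dp}\ge\Big(\frac13-\frac1{24p^2}\Big)
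-\Big(2L^2-\frac43L^3\Big)>0.28-0.27.
\end{align*}
So $f(p)<f(1)$ for $0.9\le p<1$, which proves the claim.

\subsection{Global Optimality}
We now extend these bounds to an arbitrary $x\in\A_0$.

\paragraph*{Comparison for $\kappa=1$, $b=0$}
The difference $x(-\cos\vartheta)-x(\sin\vartheta)$ takes opposite values at
$\vartheta=0$ and $\vartheta=\frac\pi2$. So $x$ has the same value $c_x$ at two
distinct points $-\cos\vartheta$, $\sin\vartheta$ of $\T$. They divide $\T$
into two arcs of equal weight $\int|\tau|$. Choose $z=z_p$ that also has a
common value $c_z$ at these points. Then
\begin{align*}
|x-c_x|\le|z-c_z|\qquad\text{on }\T.
\end{align*}
Otherwise, some $z+\lambda x$ with $|\lambda|<1$ would take the value
$c_z+\lambda c_x$ at a third point, contrary to (P). By (P) again, $z-c_z$ has
opposite signs on the two arcs, so $c_z$ attains the minimum in $\D_1(z,0)$.
With \refeqn{fin1}, this gives
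\begin{align}
\D_1(x,0)\le\D_1(z,0)\le G_1(0).\label{eqn:D1}
\end{align}
If equality holds throughout, then $z=\pm x_*$ and $|x-c_x|=|z-c_z|$. The zeros
$\pm s_0$ of $z-c_z$ are simple and $x$ is $C^1$, so $x-c_x=\pm(z-c_z)$ with
one sign. The boundary values then give $x=\pm x_*$.

\paragraph*{Comparison for $\kappa=0$, $b=0$}
For a function $g$, let $\mathcal L_q(g)$ be its mean on $(-\bar q,q-\bar q)$
minus its mean on $(q-\bar q,q)$. Let $g_-,g_\circ,g_+$ be its means on
$(-1,-\frac12)$, $(-\frac12,\frac12)$, $(\frac12,1)$. Then
$\mathcal L_{1/2}(g)=g_--g_\circ$ and $\mathcal L_1(g)=g_\circ-g_+$. One of two
cases occurs.
\begin{itemize}
\item[(a)] $\mathcal L_{1/2}(x)\mathcal L_1(x)<0$. Choose $q\in(\frac12,1)$
with $\mathcal L_q(x)=0$, and put $\mathcal L=\mathcal L_q$.
\item[(b)] $x_\circ=(1-\eta)x_-+\eta x_+$ for some $\eta\in[0,1]$. Put $q=1$
and $\mathcal L(g)=(1-\eta)g_-+\eta g_+-g_\circ$.
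\end{itemize}
Call the switches of $z_q''$ in $(-1,1)$ the nodes. There are three in case
(a), and they are $\pm\frac12$ in case (b). If $\mathcal L(g)=0$, let $c_g$ be
the mean of $g$ between the first two nodes, and let $E_g$ be the primitive of
$g-c_g$ that vanishes at the nodes. It depends linearly on $g$.

Choose $z=z_p$ with $\mathcal L(z)=0$, and let $g=z+\lambda x$ with
$|\lambda|<1$. We show that the nodes are simple zeros of $E_g$, and that they
are its only zeros in $(-1,1)$.

By the mean value and intermediate value theorems, $g=c_g$ has a solution in
each of two disjoint open arcs of $\T$ bounded by consecutive nodes. In case
(b), these are $(-\frac12,\frac12)$ and the outer arc. By (P), there is no other
solution, so $E_g'\ne0$ at the nodes. An additional zero of $E_g$ would produce
a third solution by Rolle's theorem in case (a), and also in case (b) if it
lies in $(-\frac12,\frac12)$. Suppose in case (b) that $E_g(\sigma)=0$ with
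$\frac12<\sigma<1$. Then the second solution lies in $(\frac12,\sigma)$, so
$g-c_g$ has one strict sign on the arc $(\sigma,1]\cup[-1,-\frac12)$. As its
integral over $(\frac12,\sigma)$ vanishes, both $g_--g_\circ$ and $g_+-g_\circ$
have this sign. This contradicts $\mathcal L(g)=0$. The interval
$(-1,-\frac12)$ is treated in the same way.

It follows that $|E_x|\le|E_z|$, since otherwise
$\lambda=-E_z(\sigma)/E_x(\sigma)$ would create an additional zero $\sigma$. It
also follows, from $\lambda=0$, that $\sgn E_z=\pm z_q''$. By \refeqn{dual} and
\refeqn{fin0},
\begin{equation}
\begin{aligned}
\D_0(x,0)&\le\int|E_x|\le\int|E_z|\\
&=|Q_0(z,z_q)|\le G_0(0).
\end{aligned}\label{eqn:D0}
\end{equation}
If equality holds throughout, then $|E_x|=|E_z|$. The zeros are simple, so
$E_x=\pm E_z$ and $x=\pm z$. Thus $x$ is one of $\pm x_*$, $\pm y_0$.

\paragraph*{Extension to $b>0$}
Fix $x\in\A_0$ and $\kappa\in\{0,1\}$. The function $\D_\kappa(x,\cdot)$ is
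concave on $(-1,1)$, and any minimizing slope $c(b)$ is a supergradient. Hence
\begin{align}
\D_\kappa(x,b)=\D_\kappa(x,0)+\int_0^bc(\beta)\,d\beta.\label{eqn:int}
\end{align}
We show that $c=c(b)$ satisfies $c\le c_*(b)$ for $0\le b<1$. Let $\ell$ be the
minimizing affine function, with $\ell=c\tau$ when $\kappa=1$. The optimality
condition of this convex problem provides a measurable $\chi$ with
$|\chi|\le1$ and $\int\tau\chi=-b$, equal to $\sgn(\ell-\Phi_x)$ wherever
$\ell\ne\Phi_x$. For $\kappa=0$, it also satisfies $\int\chi=0$.

Let $\kappa=1$, and suppose that $c>c_*=x_*(s)$. By \refeqn{env}, there is
$h<s$ such that $\tau\chi=|\tau|$ for $|\tau|\ge h$. Then
$\int\tau\chi\ge1-2h^2>-b$, a contradiction.

Let $\kappa=0$, and suppose that $c>c_*$. Here $c_*$ is the mean of $x_*$ on
$(-s,s)$, and it is at least $\int_0^1x_*=\frac18$. Since $\int\chi=0$, the
function $\ell-\Phi_x$ has a first zero $\sigma-h\le0$ and a last zero
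$\sigma+h\ge0$ in $[-1,1]$. Its derivative is $c-x$. By \refeqn{env}, the mean
of $x$ on $(\sigma+h,1)$ or on $(-1,\sigma-h)$, when the interval is not empty,
is at most $\frac18<c$. So $\chi=1$ on the first interval and $\chi=-1$ on the
second, and
\begin{align*}
-b=\int(\tau-\sigma)\chi\ge1+\sigma^2-2h^2.
\end{align*}
Thus $h\ge s$. But $c$ is the mean of $x$ on $(\sigma-h,\sigma+h)$. Since $x_*$
is even and decreases in $|\tau|$, this is at most the mean of $x_*$ on
$(-h,h)$, and hence at most $c_*$. This is again a contradiction.

Now \refeqn{dG} and \refeqn{D1}--\refeqn{int} give
$\D_\kappa(x,b)\le G_\kappa(b)$. Equality for $b>0$ requires equality at $b=0$,
and $c(\beta)=c_*(\beta)$ for almost all $\beta\in(0,b)$. We always have
$c(\beta)\le\max x$, since otherwise $\chi=\sgn\tau$. This excludes $x=-x_*$.
For $\kappa=0$ it also excludes $x=\pm y_0$, because
$\max|y_0|=(1-s_0)^2<\frac18$. So $x=x_*$.

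Finally, we take the convex combination of the bounds for $\kappa=0$ and
$\kappa=1$. Once $x$ is known, \refeqn{best} determines $y$, with the help of
skew-symmetry when $x=\pm y_0$. We have proved the following.

\begin{proposition}\label{prop:Q}
For $\kappa\in[0,1]$ and $b\in[0,1)$, the maximum of $Q_\kappa$ on
$\A_0\times\A_b$ is $G_\kappa(b)$. The maximizers are exactly
\begin{itemize}
\item $(x_*,y_b)$, if $b>0$;
\item $\pm(x_*,y_0)$, if $b=0$ and $\kappa>0$;
\item $\pm(x_*,y_0)$ and $\pm(y_0,-x_*)$, if $b=\kappa=0$.
\end{itemize}
\end{proposition}

For each maximizer $(x,y)$, we call the control $(x'',y'',w_3^*)$ a
\emph{limit pattern}. Every limit pattern has six switches, counted component
by component.

\section{Time Optimal Small-Angle Maneuvers}
In this section, we show that the optimal controls of the full problem have
exactly the switching structure of a limit pattern. Consider any sequence of
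targets with $\theta\to0$ and $n\to v$. Let
\begin{align*}
\delta=\frac{2n_3\tan(\theta/2)}{\alpha_3},\qquad
b_i=\frac{n_i/\alpha_i}{n_3/\alpha_3}.
\end{align*}
Then $(b_1,b_2)\to(0,b)$, and the terminal conditions for \refeqn{scaled} are
\begin{align}
\omega(1)=0,\qquad (x_1,x_2,x_3)(1)=\frac\delta\epsilon\,(b_1,b_2,1).
\label{eqn:bc}
\end{align}

\subsection{Convergence of Optimal Controls}

\paragraph*{A feasible maneuver}
Start from $w^*=(w_1^*,w_2^*,w_3^*)$. Keep the middle switch of $w_2^*$ at $0$,
and use the other five switching times to solve
\begin{align*}
\omega(1)=0,\quad x_1(1)=b_1x_3(1),\quad x_2(1)=b_2x_3(1).
\end{align*}
These equations are $C^1$ in the switching times and in $(\epsilon,b_1,b_2)$,
and $w^*$ solves them at $(0,0,b)$. Their Jacobian there is block triangular
and invertible: the switch of $w_3$ controls $\int w_3$, and two distinct
switches of $w_i$ control $\int w_i$ and $\int\tau w_i$ for $i=1,2$. The
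implicit function theorem gives a continuous solution, and $\omega_3(1)=0$
places the switch of $w_3$ at $O(\epsilon)$. With $G=G_\kappa(b)$,
\refeqn{exp} yields
\begin{align*}
x_3(1)=1+\epsilon\gamma_3(G+o(1)).
\end{align*}
By continuity, $\epsilon x_3(1)=\delta$ for some $\epsilon=\epsilon_c\le2\delta$.
So the target is reachable, and a time optimal control exists by Filippov's
theorem~\cite{AgrSac}.

\paragraph*{Limit of optimal maneuvers}
Choose any optimal control for each target. It has $\epsilon\le\epsilon_c$.
Since $G>0$,
\begin{align*}
x_3(1)=\delta/\epsilon\ge\delta/\epsilon_c\ge1+\epsilon\gamma_3(G+o(1)).
\end{align*}
Comparison with \refeqn{exp} gives $x_3(1)=1+O(\epsilon)$ and
\begin{align*}
\int|\tau|\,|w_3-w_3^*|+\epsilon\gamma_3(G-\tilde Q)\le o(\epsilon).
\end{align*}
Hence $w_3\to w_3^*$ in $L^1$, and $\liminf\tilde Q\ge G$. Along a subsequence,
$w_1,w_2$ converge weakly and the state converges uniformly. The limit $(x,y)$
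of $(x_1,x_2-b/2)$ belongs to $\A_0\times\A_b$, and
$\tilde Q\to Q_\kappa(x,y)$. So $(x,y)$ is one of the maximizers in
Proposition~\ref{prop:Q}, and $w$ converges weakly to a limit pattern.

We may assume that this pattern is $w^*$. The other patterns occur only for
$b=0$. They are reduced to $w^*$ by turning the body frame about the third axis
by $\pi$, or by $\pm\frac\pi2$ when $J_1=J_2$, and this preserves \refeqn{ass}.

\subsection{Switching Structure}
Weak convergence does not exclude short additional arcs, singular arcs, or
chattering. These are excluded by the multipliers.

\paragraph*{Multiplier equations}
By the maximum principle~\cite{AgrSac}, the adjoint equations of
\refeqn{scaled} have a nonzero solution $(\xi,\phi)$, conjugate to
$(x,\omega)$, such that $\phi_iw_i=|\phi_i|$ almost everywhere. Normality is
not assumed. Up to coordinates and sign, these are the multiplier equations
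of~\cite{LeeLeo}. Rescale the third pair by $\nu=\epsilon\gamma_3\xi_3$ and
$\psi=\epsilon\gamma_3\phi_3$, and let
$\Lambda=(\xi_1,\phi_1,\xi_2,\phi_2,\nu,\psi)$. Then
\begin{equation}
\begin{aligned}
\xi_1'&=-\tfrac12\nu\omega_2,&
\phi_1'&=-\xi_1+\tfrac12\nu x_2+\kappa\psi\omega_2,\\
\xi_2'&=\tfrac12\nu\omega_1,&
\phi_2'&=-\xi_2-\tfrac12\nu x_1+\kappa\psi\omega_1,\\
\nu'&=0,&\psi'&=-\nu,
\end{aligned}\label{eqn:adj}
\end{equation}
up to terms $\epsilon B(\epsilon,x,\omega)\Lambda$ with a polynomial matrix $B$.

\paragraph*{Limit of multipliers}
Normalize $\|\Lambda(-1)\|=1$. Along a further subsequence, $\Lambda$ converges
in $C^1[-1,1]$ to a nonzero solution of \refeqn{adj} along the limit state. The
maximum condition passes to the limit. So the limits of $\phi_1,\phi_2,\psi$
have, wherever they are nonzero, the signs of $w_1^*,w_2^*,w_3^*$, and they
vanish at the corresponding switches. In particular $\psi=-\nu\tau$ with
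$\nu\ge0$, and \refeqn{adj} gives
\begin{align*}
\phi_1'&=\nu(y_b-\kappa\tau y_b')+\text{const},\\
\phi_2'&=-\nu(x_*+\kappa\tau x_*')+\text{const}.
\end{align*}
By \refeqn{phistar}, $\phi_i-\nu\phi_i^*$ is affine. It has at least two zeros,
so $\phi_i=\nu\phi_i^*$. If $\nu=0$, then $\Lambda=0$, which is impossible. We
can therefore renormalize so that $\nu(-1)=1$, and then
\begin{align*}
(\phi_1,\phi_2,\psi)\to(\phi_1^*,\phi_2^*,-\tau)\quad\text{in }C^1[-1,1].
\end{align*}
The three limits have only simple zeros, and none at $\pm1$. Hence, far enough
along the subsequence, the optimal control is bang-bang, it has the same
sequence of signs as $w^*$, and its six switching times converge to those of
$w^*$.

The sequence of targets, the optimal controls, and their multipliers were
arbitrary. So, for all small $\theta$ and all $n$ near $v$, every optimal
control has the signs of a limit pattern, and its switching times and
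normalized multiplier are close to those of that pattern.

\subsection{Uniqueness and Minimum Time}

\paragraph*{Shooting equations}
Let $\zeta\in\Re^{11}$ consist of the six switching times and the five
components of $\Lambda(-1)$ other than $\nu(-1)=1$. Let $\zeta^*$ be the limit
just found. Let $F_\epsilon(\zeta)\in\Re^{11}$ consist of $\omega(1)$,
$x_1(1)$, $x_2(1)$, and the six values of $\phi_1,\phi_2,\psi$ at their own
switching times.

The map $F_0$ is polynomial near $\zeta^*$. To see that its derivative is
invertible, consider a variation, denoted by $\Delta$, in its kernel. The
condition on $\omega_3(1)$ fixes the switch of $w_3$, and the condition on
$\psi$ then gives $\Delta\psi=0$. The conditions on $\omega_1(1)$ and $x_1(1)$
fix the switches of $w_1$. By \refeqn{adj}, $\Delta\phi_2$ is then affine. At
the three switches $\sigma_l$ of $w_2$,
\begin{align*}
(\phi_2^*)'(\sigma_l)\,\Delta\sigma_l+\Delta\phi_2(\sigma_l)=0.
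\end{align*}
The conditions on $\omega_2(1)$ and $x_2(1)$ state that
\begin{align*}
\sum_l\sgn\big((\phi_2^*)'(\sigma_l)\big)\,\ell(\sigma_l)\,\Delta\sigma_l=0
\end{align*}
for every affine $\ell$. The choice $\ell=\Delta\phi_2$ gives
$\sum_l|(\phi_2^*)'(\sigma_l)|(\Delta\sigma_l)^2=0$. So $\Delta\sigma_l=0$ and
$\Delta\phi_2=0$. Now $\Delta\phi_1$ is affine with two zeros, so it vanishes,
and \refeqn{adj} gives $\Delta\xi_1=\Delta\xi_2=0$.

Next, $F_\epsilon-F_0$ has size and Lipschitz constant $O(\epsilon)$ near
$\zeta^*$. Indeed, $Z_\epsilon=(x,\omega,\Lambda)$ solves an equation that is
polynomial in $(\epsilon,Z_\epsilon)$ and contains $w$ additively, and $w$ is a
Lipschitz function of $\zeta$ in $L^1$. By Gronwall's inequality,
$Z_\epsilon-Z_0$ is $O(\epsilon)$ and $O(\epsilon)$-Lipschitz in $\zeta$. It is
also $O(\epsilon)$-Lipschitz in $\tau$, because $w$ cancels. Consequently, on a
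fixed neighborhood of $\zeta^*$ and for small $\epsilon$,
\begin{align}
\|\zeta-\tilde\zeta\|\le C\,\|F_\epsilon(\zeta)-F_\epsilon(\tilde\zeta)\|.
\label{eqn:lip}
\end{align}
All optimal controls for one target have the same $\epsilon$. By \refeqn{bc},
those with the same pattern have the same value of $F_\epsilon$. So at most one
optimal control belongs to each limit pattern.

\paragraph*{Symmetries}
Let $n=v$ and $D=\diag[1,-1,-1]$. Since $Dv=-v$, the transformation
\begin{gather*}
\tilde R(t)=DR_f^TR(t_f-t)D,\\
\tilde\Omega(t)=-D\Omega(t_f-t),\qquad \tilde u(t)=Du(t_f-t)
\end{gather*}
maps optimal maneuvers to optimal maneuvers. It fixes $w^*$, so by uniqueness it
fixes the optimal control with this pattern. If $b=0$, conjugation by the
rotation through $\pi$ about the third axis is another symmetry, which reverses
$u_1$ and $u_2$. If also $J_1=J_2$ and $\bar u_1=\bar u_2$, the rotation through
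$\frac\pi2$ is a symmetry that permutes the four patterns cyclically.

\paragraph*{Minimum time}
Let $n=v$. Then $x_1(1)=0$ and $x_2(1)=b+O(\epsilon)$, so \refeqn{lip} with
$\tilde\zeta=\zeta^*$ gives $\zeta-\zeta^*=O(\epsilon)$. Substitution into
\refeqn{exp} yields $\delta/\epsilon=1+\epsilon\gamma_3G+O(\epsilon^2)$. Hence
\begin{align*}
t_f=2\sqrt\epsilon
=2\sqrt\delta\,\big\{1-\tfrac12\gamma_3G\delta+O(\delta^2)\big\},
\end{align*}
where $\delta=(\theta v_3/\alpha_3)(1+O(\theta^2))$. This completes the proof
of the main result.

\begin{theorem}\label{thm:main}
Let the principal moments $J_i>0$ satisfy the triangle inequalities, let
$\bar u_i>0$, and let $v$ satisfy \refeqn{ass}. There are $\theta_0>0$ and a
neighborhood $V$ of $v$ in the unit sphere such that, for $0<\theta<\theta_0$
and $n\in V$, the rest-to-rest problem with $R_f=\exp\theta\hat n$ has a
solution, and the following statements hold.
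\begin{itemize}
\item \emph{Switching structure.} Every globally time optimal control is
bang-bang with exactly six switches. It has the signs of a limit pattern, and
its scaled switching times tend to those of the pattern as
$(\theta,n)\to(0,v)$, with an error $O(\theta)$ when $n=v$. The pattern $w^*$ is
\begin{center}
\begin{tabular}{ccc}
 & signs & switching times $t/t_f$\\\hline
$u_1$ & $+,-,+$ & $1/4,\;3/4$\\
$u_2$ & $-,+,-,+$ & $(1-s)/2,\;1/2,\;(1+s)/2$\\
$u_3$ & $+,-$ & $1/2$
\end{tabular}
\end{center}
where $s=\sqrt{(1+b)/2}$. The only other patterns are $(-w_1^*,-w_2^*,w_3^*)$
when $b=0$, and $(\pm w_2^*,\mp w_1^*,w_3^*)$ when $b=0$ and $J_1=J_2$.

\item \emph{Number of solutions.} If $b>0$, the optimal control is unique. If
$b=0$ and $n=v$, there are exactly two optimal controls when $J_1<J_2$. There
are two or four when $J_1=J_2$, and four if also $\bar u_1=\bar u_2$.

\item \emph{Symmetry.} If $n=v$, the component with two switches is even about
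$t_f/2$ and the other two are odd. In particular, those two switch together at
exactly $t_f/2$.

\item \emph{Minimum time.} If $n=v$, then
\begin{align}
\frac{t_f}{t_e}=1-\frac{\alpha_1\alpha_2v_3}{2\alpha_3^2}\,G_\kappa(b)\,\theta
+O(\theta^2),\label{eqn:tf}
\end{align}
with $t_e$ and $G_\kappa(b)$ given by \refeqn{te} and \refeqn{G}. For a
principal axis,
\begin{align*}
G_\kappa(0)=\frac{37-24\sqrt2}{96}
+\frac{7-4\sqrt2}{48}\,\frac{|J_2-J_1|}{J_3}.
\end{align*}
\end{itemize}
\end{theorem}

\section{Numerical Example}
We evaluate \refeqn{tf}, written as $t_f/t_e=1-K\theta+O(\theta^2)$ with
$\theta$ in radians.

For the inertially symmetric body with equal bounds~\cite{BilWie,BaiJun}, a
rotation about a control axis has
\begin{align*}
K=\frac{37-24\sqrt2}{192}=0.01593\ldots
\end{align*}
For small angles there are exactly four optimal maneuvers, and no maneuver with
five or seven switches is optimal. For this body, Theorem~\ref{thm:main} covers
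every axis in a coordinate plane except the bisectors of two control axes.

For the elliptic cylinder of~\cite{LeeLeo},
$J=\diag[0.04,\,0.19,\,0.17]\,\mathrm{kg\,m^2}$. We impose equal bounds on the
three axes. The rotation axes below are given in the original body frame, and
the body axes are relabeled in each row to satisfy \refeqn{ass}.
\begin{center}
\begin{tabular}{ccccc}
axis & $\kappa$ & $b$ & $G_\kappa(b)$ & $K$\\\hline
$(1,0,0)$ & $1/2$ & $0$ & $0.0459$ & $0.0011$\\
$(0,1,0)$ & $13/19$ & $0$ & $0.0510$ & $0.1354$\\
$(0,0,1)$ & $15/17$ & $0$ & $0.0566$ & $0.1075$\\
$(0,1,1)/\sqrt2$ & $13/19$ & $17/19$ & $0.1016$ & $0.1907$
\end{tabular}
\end{center}
About the axis of largest inertia, the coefficient $K$ is more than eight times
that of the symmetric body, although the limiting switching fractions are the
same.

\section{Conclusions}
Under per-axis torque bounds, the globally time optimal rest-to-rest maneuvers
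of an arbitrary rigid body have been determined for sufficiently small
rotations about the principal axes, about the other axes satisfying
\refeqn{ass}, and about nearby axes. They have exactly six switches, and they
contain neither singular arcs nor chattering. The limiting switching fractions
for a principal axis are the same for all bodies because one nutation is
optimal both for equal transverse moments ($\kappa=0$) and at the limit set by
the triangle inequality ($\kappa=1$).

The angle $\theta_0$ and the neighborhood $V$ come from a compactness argument
and are not estimated. In particular, it is not proved that six switches remain
optimal up to the transition to five switches that is observed numerically near
$73^\circ$. Rotation axes away from those in \refeqn{ass} also remain open.

\end{document}
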